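# Internal Quadratic Invariance: An Exact Test for Causal Plants with One Full-Rank Channel, and Undecidability in General

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized control problem is *internally quadratically invariant* if it has the same closed-loop maps as a quadratically invariant problem. Lessard and Lall gave a sufficient condition for this property. We give a decidable necessary and sufficient condition for causal rational systems with strictly proper $P_{22}$, provided that $P_{12}$ has full column rank or $P_{21}$ has full row rank. For these systems the property is equivalent to convexity of the closed-loop set, and a randomized polynomial-time test decides whether it holds up to closure. Without the rank assumption, we characterize convexity of the closure by a single real polynomial map. The exact property becomes undecidable if either the rank assumption or causality is dropped. As in the original work, internal stability is not imposed.

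## 1 Introduction

When a plant is controlled by several stations with different measurements, the action of one station changes what the others observe. This usually makes the set of achievable closed-loop maps nonconvex. The best-known exception is the class of *quadratically invariant* (QI) problems [11].

Lessard and Lall [7] called a problem *internally QI* if it has the same closed-loop maps as some QI problem. Their main theorem says that removing redundant inputs and outputs produces a QI problem whenever any input and output transformation does. This is a sufficient condition for internal quadratic invariance. Its failure does not rule out equivalences of other kinds.

In this paper we allow all equivalences. Most of our results concern *causal* pairs: the plant is proper, $P_{22}$ is strictly proper, and the constraint is a module of proper controllers, such as a sparsity or delay constraint. We call a plant *regular* if it satisfies a one-sided rank condition, which holds when $P_{12}$ has full column rank or $P_{21}$ has full row rank.

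- **Exact equivalence (Theorem 13).** A regular causal pair is internally QI if and only if its closed-loop set is convex, and if and only if
$$P_{12}(I-KP_{22})^{-1}\,S\,(I-P_{22}K)^{-1}P_{21}=P_{12}SP_{21}\quad\text{for all }K\in S.$$
This condition is decidable. It also yields a sufficient condition for all causal pairs, which covers strictly more of them than the test of [7].
- **Equivalence up to closure (Theorems 8, 10 and 12).** For every causal pair, convexity of the closure of the closed-loop set is determined by one real polynomial map. For regular causal pairs it can be tested in randomized polynomial time, and it implies that the optimal $\mathcal H_\infty$ cost is the value of a convex program.
- **Limits (Theorem 16).** Internal quadratic invariance is undecidable for general causal pairs, and also for regular pairs without causality. For the latter, Theorem 17 gives a characterization up to Zariski closure.

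Section 2 fixes notation, and Section 3 recalls the test of [7] and gives a system that it misses. Section 4 contains the results and their proofs. Section 5 applies them to examples.

**Prior Work.** Witsenhausen [16] showed that decentralized LQG problems can have nonlinear optimal controllers. Ho and Chu [4] solved partially nested problems by showing that the information of each station does not depend on the policy. Our exact condition is a version of their idea. Quadratic invariance is developed in [11], and in algebraic form in [9]. Internal quadratic invariance is studied further in [6, 8], and a related class with substitutable actions appears in [1].

The closest converse result is due to Lessard and Lall [10]. They prove, for systems that need not be rational, that convexity forces quadratic invariance when $P_{12}$ is left-invertible *and* $P_{21}$ is right-invertible. They leave the remaining case unresolved, and that case is our subject in the rational setting. Shin and Lall [14] use elimination theory to compute the smallest variety containing the closed-loop set, which does not settle convexity. Rotkowitz and Martins [12] construct the smallest QI relaxation of a sparsity or delay constraint. Lee [5] treats the different question of when a change of variables produces a linear matrix inequality.

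Our proofs use Hensel lifting and Sard's theorem. The undecidability results rest on theorems of Denef [3] and Valiant [15].

## 2 Preliminaries

Let $\mathcal R=\mathbb R(s)$, let $\mathcal R_p$ be the ring of proper rational functions, and put $\lambda=s^{-1}$. In discrete time, $\lambda$ is the unit delay. The rank of a rational matrix is its normal rank.

A proper matrix has an expansion $X=\sum_{k\ge0}X_k\lambda^k$. We write $\bar X=X_0$. The **order** $\operatorname{ord}X$ is the least $k$ with $X_k\neq0$, and $\operatorname{ord}0=\infty$. Closures are taken within the proper rational matrices, with respect to convergence of each $X_k$. In discrete time this is convergence on every finite horizon. A **module** is an $\mathcal R_p$-submodule of the proper matrices of a given size.

**Lemma 1.** *Let $\mathcal M$ be a module.*

i) *$\mathcal M$ is closed and has a finite basis. Taking coordinates in a basis is a homeomorphism.*

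ii) *There is a $k$ such that every element of $\mathcal M$ of order at least $k$ lies in $\lambda\mathcal M$.*

iii) *If $\mathcal M'\subset\mathcal M$ is a module and $\mathcal M'+\lambda\mathcal M=\mathcal M$, then $\mathcal M'=\mathcal M$.*

iv) *If $Z$ is strictly proper and $Z\mathcal M\subset\mathcal M$, then $(I-Z)\mathcal M=\mathcal M$.*

**Proof.** The nonzero ideals of $\mathcal R_p$ are the sets $\lambda^k\mathcal R_p$. By the Smith form, the ambient module has a basis $e_1,e_2,\dots$ such that $\lambda^{k_1}e_1,\dots,\lambda^{k_r}e_r$ is a basis of $\mathcal M$. Changes of basis are homeomorphisms and preserve order, which gives i and ii. Item iii is Nakayama's lemma. Item iv follows from i and the series for $(I-Z)^{-1}$. ∎

The plant $P$ maps $(w,u)$ to $(z,y)$, and the controller is $u=Ky$ with $K\in\mathcal R^{n_2\times m_2}$. We abbreviate $B=P_{12}$, $C=P_{21}$ and $G=P_{22}$. A controller is **well-posed** if $\det(I-GK)\ne0$, and then the closed-loop map is
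$$f(P,K)=P_{11}+\phi(K),\qquad \phi(K)=BK(I-GK)^{-1}C .$$
For a constraint $S$, the sets $f(P,S)$ and $\phi(S)$ collect these values over all well-posed $K\in S$. We consider two kinds of pairs $(P,S)$.

- The pair is **causal** if $P$ is proper, $G$ is strictly proper, and $S$ is a module. Every $K\in S$ is then well-posed. Sparsity constraints, integer delay constraints, and the frequency aligned subspaces of [7] are all modules.
- The pair is **unrestricted** if $P$ is any rational matrix and $S$ is a subspace over $\mathcal R$.

A pair is **QI** if $KGK\in S$ for all $K\in S$.

**Theorem 2** ([9, Theorems 8 and 9]). *Let $(P,S)$ be QI. If it is causal, then $f(P,S)=P_{11}+BSC$. If it is unrestricted, then*
$$f(P,S)=\{P_{11}-BQC \mid Q\in S,\ \det(I-GQ)\neq0\}.$$

We use two facts from real algebraic geometry [2]. The critical values of a polynomial map $\mathbb R^d\to\mathbb R^r$ lie in the zero set of a nonzero polynomial (Sard). First-order statements about the reals are decidable (Tarski). In algorithmic statements, all data have rational coefficients and $S$ is given by generators.

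## 3 Internal Quadratic Invariance

Two pairs are **equivalent** if their closed-loop sets are equal. We use the definition of [7], with the class of the QI pair made explicit so that Theorem 2 applies to it.

**Definition 3.** *A causal pair is **internally QI** if it is equivalent to a causal QI pair. An unrestricted pair is internally QI if it is equivalent to an unrestricted QI pair.*

A pair $(P',S')$ is a **transformation** of $(P,S)$ if
$$P=\begin{bmatrix}I&0\\0&U\end{bmatrix}P'\begin{bmatrix}I&0\\0&V\end{bmatrix}\quad\text{and}\quad S'=VSU$$
for some rational $U$ and $V$. It is a **minimal reduction** if $U$ and $\left[\begin{smallmatrix}P'_{12}\\P'_{22}\end{smallmatrix}\right]$ have full column rank, and $V$ and $[\,P'_{21}\ P'_{22}\,]$ have full row rank. The result we improve is the following.

**Theorem 4** ([7, Section 4 and Theorem 18]). *Every transformation of a pair is equivalent to it. Some transformation is QI if and only if any one minimal reduction is QI.*

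When this holds, we say that the pair **passes the reduction test**.

**Definition 5.** *The plant is **regular** if*
$$\operatorname{rank}\begin{bmatrix}B\\G\end{bmatrix}=\operatorname{rank}B\qquad\text{or}\qquad\operatorname{rank}\begin{bmatrix}C&G\end{bmatrix}=\operatorname{rank}C .$$

For instance, a plant is regular whenever all control inputs are penalized, whatever its sensors and disturbances are.

We now give an internally QI pair that fails the reduction test. There are two stations. For $\{i,j\}=\{1,2\}$, let
$$y_i=\begin{bmatrix}w_i+\lambda u_j\\ \lambda^\tau w_j+\beta\lambda u_j\end{bmatrix},\qquad u_i=\begin{bmatrix}a_i&b_i\end{bmatrix}y_i,\qquad z=u, \tag{1}$$
where $a_i,b_i\in\mathcal R_p$ are free, $\tau\ge1$ is an integer, and $\beta\in\mathbb R$. Here $B=I$ and
$$\det[\,C\ \ G\,]=\pm\lambda^2(\beta^2-\lambda^{2\tau})\neq0,$$
so the pair is its own minimal reduction. It is not QI, because $KGK$ has nonzero off-diagonal blocks. It therefore fails the reduction test for all $\tau$ and $\beta$. The converse in [10] does not apply either, since $C$ is $4\times2$.

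Take $\tau=1$ and $\beta=0$. Every closed-loop map is proper with strictly proper off-diagonal entries. Conversely, any such matrix $X$ is achieved by
$$a_i=\frac{X_{ii}}{1+\lambda X_{ji}},\qquad b_i=\lambda^{-1}X_{ij}-a_iX_{jj}.$$
The same set is obtained by deleting $G$ from the plant, so the pair is internally QI. Section 5 treats the other parameter values.

## 4 Characterization

Pairs are causal throughout Sections 4.1–4.3.

### 4.1 The Leading Map

For $K_0\in S$, define the loop-shifted blocks
$$B_0=B(I-K_0G)^{-1},\qquad C_0=(I-GK_0)^{-1}C,\qquad G_0=(I-GK_0)^{-1}G .$$
Since $I-G(K_0+\Delta)=(I-GK_0)(I-G_0\Delta)$, we have
$$\phi(K_0+\Delta)=\phi(K_0)+B_0\Delta(I-G_0\Delta)^{-1}C_0 . \tag{2}$$
The **tangent module** at $K_0$ is $T(K_0)=B_0SC_0$. In particular, $T(0)=BSC$.

Let $H_1,\dots,H_d$ generate $S$, and put $K(x)=\sum_i x_iH_i$ for $x\in\mathcal R_p^d$. Write
$$\Phi(x)=\phi(K(x))=\frac{N(x)}{\delta(x)},\qquad \delta=\det(I-GK(x)),\qquad N=BK(x)\operatorname{adj}(I-GK(x))\,C .$$
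The polynomial $N$ has degree at most $m_2$. The polynomial $\delta-1$ has strictly proper coefficients, so $\delta(x)$ is always a unit of $\mathcal R_p$.

Let $W$ be the module generated by $\phi(S)$. The coefficient matrices of $N$ also generate $W$, because each is a real linear combination of values of $N$. Fix a basis $W_1,\dots,W_r$ of $W$, and write $N(x)=\sum_j n_j(x)W_j$. The **leading map**
$$\psi:\mathbb R^d\to\mathbb R^r$$
is the polynomial map obtained by evaluating the coefficients of $(n_1,\dots,n_r)$ at $s=\infty$. Define
$$\pi\Big(\sum_jc_jW_j\Big)=(\bar c_1,\dots,\bar c_r),\qquad \Omega=\{\xi\in\mathbb R^d\mid \operatorname{rank}D\psi(\xi)=r\}.$$
The map $\pi:W\to\mathbb R^r$ is continuous and has kernel $\lambda W$.

**Lemma 6.** *All partial derivatives of $\Phi$ take values in $W$, and $\pi(\partial^\alpha\Phi(x))=\partial^\alpha\psi(\bar x)$ for every multi-index $\alpha$. Moreover:*

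i) *$\psi(0)=0$, and the image of $\psi$ spans $\mathbb R^r$.*

ii) *$T(K(x))\subset W$, with equality if and only if $\bar x\in\Omega$.*

**Proof.** The coordinates of $\Phi$ are $n_j/\delta$. Evaluation at $s=\infty$ commutes with differentiation in $x$ and sends $\delta$ to $1$. This proves the first claim. Item i follows because $\phi(0)=0$ and $\phi(S)$ generates $W$.

By (2), with $K_0=K(x)$,
$$\partial_i\Phi(x)=B_0H_iC_0,\qquad \partial_i\partial_j\Phi(x)=B_0(H_iG_0H_j+H_jG_0H_i)C_0 . \tag{3}$$
Hence $T(K_0)\subset W$, and $\pi T(K_0)$ is the range of $D\psi(\bar x)$. Lemma 1(iii) gives item ii. ∎

**Lemma 7.** *Suppose $X\in W$ and $\pi X\in\psi(\Omega)$. For every $k\ge1$ there is a $K\in S$ with $X-\phi(K)\in\lambda^kW$.*

**Proof.** Let $\pi X=\psi(\xi)$ with $\xi\in\Omega$. For $k=1$, take $x=\xi$. Suppose that $\bar x=\xi$ and $X-\Phi(x)=\lambda^kY$ with $Y\in W$. By Lemma 6, $Y=\sum_i v_i\partial_i\Phi(x)$ for some $v\in\mathcal R_p^d$. Taylor expansion of the coordinates $n_j/\delta$ gives
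$$X-\Phi(x+\lambda^kv)\in\lambda^{2k}W\subset\lambda^{k+1}W .$$
The new point has the same value $\xi$ at infinity, so the induction continues. ∎

The next result needs no rank assumption.

**Theorem 8.** *Let $(P,S)$ be a causal pair, and let $\Gamma$ be the closure of $\psi(\mathbb R^d)$.*

i) *The closure of $f(P,S)$ is convex if and only if $\Gamma$ is convex. In that case $\Omega\neq\emptyset$, and the closure equals $P_{11}+\pi^{-1}(\Gamma)$.*

ii) *The closure of $f(P,S)$ is the closed-loop set of a causal QI pair if and only if $\Gamma=\mathbb R^r$.*

**Proof.** Let $\mathcal C$ be the closure of $\phi(S)$. Then $\mathcal C\subset W$ and $\psi(\mathbb R^d)\subset\pi\mathcal C\subset\Gamma$. Thus $\Gamma$ is the closure of $\pi\mathcal C$, and it is convex or affine whenever $\mathcal C$ is.

Suppose $\Gamma$ is convex. By Lemma 6(i) it has nonempty interior, so Sard's theorem gives $\Omega\ne\emptyset$. The complement of $\Omega$ is then a proper algebraic set, so $\psi(\Omega)$ is dense in $\Gamma$. Lemma 7 shows that $\pi^{-1}(\psi(\Omega))\subset\mathcal C$. Any element of $\pi^{-1}(\Gamma)$ can be moved into $\pi^{-1}(\psi(\Omega))$ by adding an arbitrarily small real combination of the $W_j$. Hence $\mathcal C=\pi^{-1}(\Gamma)$, which proves i.

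If $P_{11}+\mathcal C$ is the closed-loop set of a causal QI pair, it is affine by Theorem 2. Then $\Gamma$ is affine, and $\Gamma=\mathbb R^r$ by Lemma 6(i). Conversely, if $\Gamma=\mathbb R^r$ then $\mathcal C=W$. The set $P_{11}+W$ belongs to the QI pair with plant $\left[\begin{smallmatrix}P_{11}&I\\I&0\end{smallmatrix}\right]$ and constraint $W$. ∎

The map $\psi$ is computable from the Smith form, so both properties in Theorem 8 are decidable by Tarski's theorem.

### 4.2 Equivalence up to Closure

For regular plants we may assume that $B=I$. To see this, transpose the system if necessary so that the first condition of Definition 5 holds. The Smith form gives $B=B'V$ and $G=G'V$, where $V$ is proper with a proper right inverse and $B'$ has full column rank. The right inverse shows that $B'$ is proper and $G'$ is strictly proper. The causal pair with blocks $I,C,G'$ and constraint $VS$ satisfies
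$$\phi(K)=B'\phi'(VK),\qquad T(K)=B'T'(VK).$$
Multiplication by $B'$ is an isomorphism from $W'$ onto $W$, and corresponding generators and bases give the same leading map. So the conditions in Theorems 10 and 13 hold for one pair exactly when they hold for the other.

**Lemma 9.** *Suppose $B=I$ and $X$ is proper.*

i) *$\phi(K)=X$ if and only if $K(C+GX)=X$.*

ii) *If $\operatorname{ord}(X-\phi(K))$ is unbounded over $K\in S$, then $X\in\phi(S)$.*

iii) *For $K_0,\Delta\in S$, the matrices $Y=\phi(K_0+\Delta)-\phi(K_0)$ and $L=B_0\Delta C_0$ have the same order, and $\operatorname{ord}(Y-L)\ge\operatorname{ord}L+1$.*

**Proof.** Since $(I-KG)\phi(K)=KC$, we have
$$X-K(C+GX)=(I-KG)\big(X-\phi(K)\big). \tag{4}$$
This proves i. Under the hypothesis of ii, it shows that $X$ lies in the closure of the module $S(C+GX)$. That module is closed, so $X\in\phi(S)$ by i.

For iii, note that $B_0=(I-K_0G)^{-1}$ has a proper inverse. By (2),
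$$Y=B_0(I-\Delta G_0)^{-1}B_0^{-1}L=(I+Z)L$$
with $Z$ strictly proper. ∎

**Theorem 10.** *For a regular causal pair, the following are equivalent.*

i) *The closure of $f(P,S)$ is convex.*

ii) *The closure of $f(P,S)$ is the closed-loop set of a causal QI pair.*

iii) *$T(K_0)=W$ for some $K_0\in S$; that is, $\Omega\ne\emptyset$.*

iv) *There is a nonzero real polynomial $p$ such that every $X\in W$ with $p(\pi X)\ne0$ belongs to $\phi(S)$.*

**Proof.** Theorem 2 gives ii ⇒ i, and Theorem 8 gives i ⇒ iii. If iv holds, then $\psi$ has dense image, and Theorem 8 gives ii.

Assume iii, and take $B=I$. Lemmas 7 and 9(ii) give
$$\pi^{-1}(\psi(\Omega))\subset\phi(S). \tag{5}$$
It remains to show that $\psi(\Omega)$ contains the complement of a proper algebraic set.

Choose $k$ for the module $W$ as in Lemma 1(ii). For $\eta\in\mathbb R^r$, put $X_\eta=\sum_j\eta_jW_j$ and consider the condition
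$$\operatorname{ord}\big(X_\eta-K(x)(C+GX_\eta)\big)\ge k . \tag{6}$$
This is a finite real linear system in the first $k$ expansion coefficients of $x$. Its matrix $A(\eta)$ and right-hand side $b(\eta)$ are affine in $\eta$.

By (5), the system is solvable on the nonempty open set $\psi(\Omega)$. This set contains a point where both $A$ and $[\,A\ \ b\,]$ attain their maximal ranks, so those maximal ranks are equal. Hence (6) is solvable wherever $p_1(\eta)\ne0$, where $p_1$ is a nonzero minor of $A$ of maximal size.

If $x$ solves (6), then (4) shows that $X_\eta-\Phi(x)\in W$ has order at least $k$. It therefore lies in $\lambda W$, and $\eta=\psi(\bar x)$. Let $p_2$ be a nonzero polynomial that vanishes on the critical values of $\psi$. Every $\eta$ with $p_1(\eta)p_2(\eta)\ne0$ belongs to $\psi(\Omega)$, so (5) gives iv with $p=p_1p_2$. ∎

Item iv is strong enough to control infinite-horizon costs.

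**Corollary 11.** *Suppose the conditions of Theorem 10 hold, with $T(K_0)=W$. Let $\|\cdot\|$ be a norm, extended by $+\infty$ outside its domain, that is finite on the stable elements of $W$. Then*
$$\inf_{K\in S}\|f(P,K)\|=\inf_{Q\in S}\|P_{11}+B_0QC_0\| .$$

**Proof.** The right side is the infimum over $P_{11}+W$, which contains $f(P,S)$. For the reverse inequality, choose the basis $W_j$ to be stable. This is possible because unstable poles can be cancelled by units of $\mathcal R_p$. Given $X\in W$, pick $\eta$ with $p(\pi X+\eta)\ne0$. Then $X+tX_\eta\in\phi(S)$ for all but finitely many real $t$. Since $\|X_\eta\|<\infty$, letting $t\to0$ proves the claim. ∎

The corollary covers the $\mathcal H_\infty$ norm and the discrete-time $\mathcal H_2$ and $\ell_1$ norms. A controller for any achievable map is recovered from the linear equation in Lemma 9(i).

The map $\psi$ may have exponentially many coefficients, but it need not be computed to test Theorem 10. It suffices to check the following quadratic condition after a random loop shift:
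$$B_0\,KG_0K\,C_0\in B_0SC_0\qquad\text{for all }K\in S. \tag{7}$$

**Theorem 12.** *Let $(P,S)$ be causal. Draw $\xi$ uniformly from $\{1,\dots,\nu\}^d$, and put $K_0=K(\xi)$. With probability at least $1-(d+1)m_2/\nu$:*

i) *if $\Omega\ne\emptyset$, then $T(K_0)=W$ and (7) holds;*

ii) *if $\Omega=\emptyset$, then (7) fails.*

*Condition (7) can be checked in polynomial time. Thus, for regular causal pairs, the conditions of Theorem 10 can be tested in randomized polynomial time.*

**Proof.** By polarization and (3), condition (7) says that every $\partial_i\partial_j\Phi(\xi)$ lies in $T(K_0)$.

If $\Omega\ne\emptyset$, then $r\le d$ and some $r\times r$ minor of $D\psi$ is a nonzero polynomial. Outside its zero set, $T(K_0)=W$ and (7) holds by Lemma 6.

Suppose instead that the maximal rank $\rho$ of $D\psi$ is less than $r$. Let $J$ be the matrix whose columns are all first and second partial derivatives of $\psi$. We claim that $J$ has rank greater than $\rho$ somewhere.

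If not, take a ball on which some $\rho$ columns of $D\psi$, forming a matrix $F$, are independent. They span the columns of $J$ there, so $\partial_iF=FA_i$ with $A_i$ continuous. Choose a row vector $\ell\ne0$ with $\ell F=0$ at the center. Along each ray from the center, $\ell F$ satisfies a homogeneous linear differential equation, so it vanishes on the ball. Then $\ell D\psi=0$ identically, which contradicts Lemma 6(i).

Thus $J$ has a nonzero minor of size $\rho+1\le d+1$. Outside its zero set, some second derivative of $\psi$ is not in the range of $D\psi(\xi)$, and applying $\pi$ shows that (7) fails.

In both cases the minor has degree at most $(d+1)m_2$. The probability bound follows from the Schwartz–Zippel lemma [13].

To check (7), write the generators $B_0H_iC_0$ as columns. Column elimination, always pivoting on an entry of least order, produces a triangular basis of $T(K_0)$. A matrix belongs to $T(K_0)$ exactly when it has proper coordinates in this basis. All intermediate entries are ratios of minors, so the computation takes polynomial time. ∎

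### 4.3 Exact Equivalence

Theorem 10 asks that the tangent module equal $W$ at one controller. Our main result is that exact equivalence corresponds to equality at every controller.

**Theorem 13.** *For a regular causal pair, the following are equivalent.*

i) *$(P,S)$ is internally QI.*

ii) *$f(P,S)$ is convex.*

iii) *$T(K)=T(0)$ for every $K\in S$.*

iv) *$D\psi(\xi)$ has rank $r$ for every $\xi\in\mathbb R^d$.*

v) *$f(P,S)=P_{11}+P_{12}SP_{21}$.*

*In particular, internal quadratic invariance of regular causal pairs is decidable.*

**Proof.** If v holds, replacing $P_{22}$ by zero gives an equivalent QI pair, so i holds. Theorem 2 gives i ⇒ ii. For the remaining implications, take $B=I$.

*ii ⇒ iii.* The closure of $f(P,S)$ is convex, so Theorem 10 supplies a polynomial $p$. Given $X\in W$, choose $\eta$ with $p(\pi X+\eta)\,p(\pi X-\eta)\ne0$. Then $X\pm X_\eta\in\phi(S)$, and convexity gives $X\in\phi(S)$. Hence $\phi(S)=W$.

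Now fix $K_0\in S$ and a nonzero $Y\in W$. Since $\phi(K_0)+Y\in W=\phi(S)$, there is a $\Delta\in S$ with $Y=\phi(K_0+\Delta)-\phi(K_0)$. By Lemma 9(iii), subtracting $B_0\Delta C_0\in T(K_0)$ from $Y$ leaves an element of $W$ of higher order. Repeating this step shows that $Y$ lies in the closure of $T(K_0)$, and hence in $T(K_0)$. So $T(K_0)=W$ for every $K_0$.

*iii ⇒ iv.* The range of $D\psi(\xi)$ is the fixed subspace $\pi T(0)$. Since $\psi(0)=0$, the map $\psi$ takes its values in this subspace. By Lemma 6(i), the subspace is $\mathbb R^r$.

*iv ⇒ v.* By Lemma 6, $T(K)=W$ for all $K\in S$, and in particular $W=BSC$. Let $X\in W$ and $K_0\in S$, and suppose $L=X-\phi(K_0)$ is nonzero. Since $L\in W=T(K_0)$, we can write $L=B_0\Delta C_0$ with $\Delta\in S$. Lemma 9(iii) gives
$$\operatorname{ord}\big(X-\phi(K_0+\Delta)\big)>\operatorname{ord}\big(X-\phi(K_0)\big).$$
The error therefore either vanishes or reaches arbitrarily high order. Lemma 9(ii) gives $X\in\phi(S)$.

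Finally, iv is a first-order statement about the reals, so it is decidable. ∎

The theorem also gives a sufficient condition for plants that are not regular. Let $P^\sharp$ be the plant $P$ with regulated output $(z,y)$ in place of $z$. It is always regular.

**Corollary 14.** *Let $(P,S)$ be any causal pair. If $(P^\sharp,S)$ satisfies condition iii of Theorem 13, then $(P,S)$ is internally QI. Every causal pair that passes the reduction test satisfies this hypothesis, and the converse is false.*

**Proof.** The map $f(P,K)$ is the top block of $f(P^\sharp,K)$. So condition v for $P^\sharp$ implies condition v for $P$, and then deleting $P_{22}$ gives an equivalent QI pair.

Suppose $(P,S)$ passes the reduction test. By the Smith form, we can choose a minimal reduction $(P',S')$ in which $U$ and $V$ are proper with proper one-sided inverses. This reduction is causal, and it is QI by Theorem 4. Append $Uy'$ to its regulated output, where $y'$ is its measurement. The result is a causal QI transformation of $(P^\sharp,S)$, so Theorem 13 gives condition iii.

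The pair (1) with $\tau=1$ and $\beta=0$ fails the reduction test. It satisfies condition iii, and so does $(P^\sharp,S)$, because $B=I$. ∎

For sparsity and delay constraints, the conditions have a direct interpretation. Call $S$ **row-separable** if it is a sum of modules, each supported on a single row. Let $\hat S$ be the module generated by all products $K_1GK_2\cdots GK_k$ with $k\ge1$ and $K_i\in S$. It is QI, and it is the analogue of the relaxation in [12].

**Corollary 15.** *Let $(P,S)$ be causal, with $B$ of full column rank and $S$ row-separable.*

i) *The pair is internally QI if and only if $S(I-GK)^{-1}C=SC$ for all $K\in S$.*

ii) *The closure of $f(P,S)$ is convex if and only if it equals $f(P,\hat S)$.*

**Proof.** Take $B=I$, and suppose that $T(K_0)=W$. By Lemma 6 and (3),
$$KG_0K'C_0+K'G_0KC_0\in SC_0\qquad\text{for all }K,K'\in S.$$
If $K$ and $K'$ are supported on different single rows, then each term lies in $SC_0$, because $SC_0$ is row-separable. If they are supported on the same row, then $KG_0K'$ is a proper scalar multiple of $K'$. Hence left multiplication by $KG_0$ preserves $SC_0$ for every $K\in S$.

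Since $B_0=I+K_0G_0$, Lemma 1(iv) gives $W=B_0SC_0=SC_0$. If the pair is internally QI, this holds for every $K_0$, which proves necessity in i.

Since $G=G_0B_0^{-1}$, multiplication by $KG$ also preserves $W$. Together with $SC\subset W$, this gives $\hat SC\subset W$. The reverse inclusion follows from $f(P,S)\subset f(P,\hat S)=P_{11}+\hat SC$. Theorem 10 now gives ii.

For sufficiency in i, use $(I-GK)^{-1}C=C+G\phi(K)$. The hypothesis gives $\phi(K)\in SC$ and $K'G\phi(K)\in SC$ for all $K,K'\in S$. Thus $W=SC$ and $K'GW\subset W$. By Lemma 1(iv), $T(K)=(I-KG)^{-1}SC=W$ for all $K$, and Theorem 13 applies. ∎

Item i says that the functions of $w$ which each actuator can compute do not depend on the controller in use. This is the mechanism behind the static reduction of [4], and here it is also necessary.

### 4.4 Dropping the Assumptions

Denef [3] proved that no algorithm decides whether a polynomial $q\in\mathbb Z[s][x_1,\dots,x_n]$ has a zero in $\mathcal R^n$. We use this to show that the decidability in Theorem 13 needs both of its hypotheses.

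**Theorem 16.** *Internal quadratic invariance is undecidable in each of the following classes.*

i) *Causal pairs with scalar $w$ and $z$, where $S$ consists of the diagonal controllers with prescribed equalities among their entries. Convexity of $f(P,S)$ is also undecidable in this class.*

ii) *Unrestricted pairs with $P_{12}=I$.*

**Proof.** Let $q\ne0$ be an instance of Denef's problem, of degree $D$ in $x$.

*Item i.* We first show that
$$\theta(a,b)=(a+\lambda+\lambda a^2)(1+\lambda b)$$
maps $\mathcal R_p^2$ onto $\mathcal R_p\setminus\{0\}$. The second factor is a unit. The first never vanishes, since its discriminant $1-4\lambda^2$ is not a square in $\mathcal R$. Given a proper $c\ne0$, iterating $a\mapsto c-\lambda-\lambda a^2$ makes the order of $a+\lambda+\lambda a^2-c$ as large as we wish. Once it exceeds $\operatorname{ord}c$, the ratio of $c$ to the first factor has the form $1+\lambda b$ with $b$ proper.

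Put
$$q_1(x,a,b)=\lambda^e\,\theta(a,b)^D\,q\big(x/\theta(a,b)\big),$$
where the integer $e$ is chosen so that the coefficients lie in $\mathbb Z[\lambda]$ and are not all divisible by $\lambda$. Every point of $\mathcal R^n$ has the form $x/\theta(a,b)$ with $x,a,b$ proper. So $q_1$ has a proper zero exactly when $q$ has a zero in $\mathcal R^n$. Also, $q_1$ takes a unit value at some real point. On proper arguments, the polynomial
$$g=q_1(x,a,b)\,\theta(a',b')$$
therefore has image $\mathcal R_p$ if $q$ has a zero, and image $\mathcal R_p\setminus\{0\}$ otherwise.

Let $k=\deg g$. We realize $\lambda^kg$ as a closed-loop map. For each nonconstant monomial $c\,t_1\cdots t_l$ of $g$, form a separate chain
$$y_1=w,\qquad u_i=t_iy_i,\qquad y_{i+1}=\lambda u_i,$$
and add $c\lambda^{k-l+1}u_l$ to $z$. Put the constant term of $\lambda^kg$ in $P_{11}$, and require gains that represent the same variable to be equal. The pair is causal. Its closed-loop set is $\lambda^k\mathcal R_p$ if $q$ has a zero, and then it is internally QI. Otherwise the set is $\lambda^k\mathcal R_p\setminus\{0\}$, which is not convex, so the pair is not internally QI.

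*Item ii.* By Valiant's construction [15], we can compute square matrices $M_i$ over $\mathbb Z[s]$ with $q(x)=\det(M_0+\sum_{i\ge1} x_iM_i)$. Let $\mathcal L$ be the $\mathcal R$-span of $M_1,\dots,M_n$. Take
$$y_1=w,\qquad y_2=M_0w+u_1,\qquad u_i=K_iy_i,\qquad z=u,$$
with $K_1\in\mathcal L$ and $K_2$ an arbitrary row vector. Every controller is well-posed, and the two blocks of the closed-loop map are
$$\big(K_1,\ K_2(M_0+K_1)\big).$$
If $q$ has no zero, these maps form a subspace over $\mathcal R$, so the pair is internally QI.

Suppose $q$ has a zero. Choose $K_1^*\in\mathcal L$ with $M_0+K_1^*$ singular, and a row vector $v$ outside its row space. Then $(K_1^*,tv)$ is achievable only for $t=0$. Assume that an unrestricted QI pair with blocks $B',C',G'$ and constraint $S'$ is equivalent to ours.

Since $q\neq0$, some $K_1\in\mathcal L$ makes $M_0+K_1$ invertible, and both $(K_1,0)$ and $(K_1,v)$ are achievable. By Theorem 2, their difference satisfies $(0,v)=-B'Q_1C'$ for some $Q_1\in S'$. Let $Q_0\in S'$ represent $(K_1^*,0)$, with $\det(I-G'Q_0)\ne0$. The determinant stays nonzero at $Q_0+tQ_1$ for all but finitely many $t$. So $(K_1^*,tv)$ is achievable for some $t\ne0$, a contradiction. ∎

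For regular unrestricted pairs, a characterization up to closure survives. Here $W$ denotes the $\mathcal R$-span of $\phi(S)$, and the Zariski topology is taken over $\mathcal R$.

**Theorem 17.** *For a regular unrestricted pair, the following are equivalent.*

i) *$f(P,S)$ has the same Zariski closure as the closed-loop set of an unrestricted QI pair.*

ii) *$T(K)=W$ for some well-posed $K\in S$.*

iii) *$f(P,S)$ contains a nonempty Zariski-open subset of $P_{11}+W$.*

**Proof.** By Theorem 2, item i says that the Zariski closure of $f(P,S)$ is an affine space over $\mathcal R$, or equivalently that $\phi(S)$ is Zariski dense in $W$. So iii implies i. By (2), $T(K)$ is the range of the differential of $\phi$ at $K$. The Jacobian criterion in characteristic zero then shows that i and ii are equivalent.

Assume i, and take $B=I$ as in Section 4.2. By (4), $X\in\phi(S)$ exactly when the linear system $K(C+GX)=X$ has a well-posed solution in $S$. By density, there is an $X_0=\phi(K_0)$ at which the coefficient matrix and the augmented matrix of this system both attain their maximal ranks. These ranks are equal, since the system is solvable at $X_0$. Choose a maximal nonsingular minor of the coefficient matrix, fix the remaining unknowns at their values in $K_0$, and apply Cramer's rule. This gives a solution that is rational in $X$ and equals $K_0$ at $X_0$. It is defined and well-posed on a Zariski neighborhood of $X_0$, which proves iii. ∎

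## 5 Example Revisited

**The Two-Station System.** Return to (1), and put $c_i=a_i+\beta b_i$. Then $\delta=1-\lambda^2c_1c_2$ and
$$N=\begin{bmatrix}a_1+\lambda^{\tau+1}c_1b_2&\lambda^\tau b_1+\lambda c_1a_2\\ \lambda^\tau b_2+\lambda c_2a_1&a_2+\lambda^{\tau+1}c_2b_1\end{bmatrix}.$$
Let $E_{ij}$ denote the matrix units. If $\tau=1$ or $\beta\ne0$, then $W$ has basis $E_{11},E_{22},\lambda E_{12},\lambda E_{21}$. Otherwise it has basis $E_{11},E_{22},\lambda(E_{12}+E_{21}),\lambda^\tau E_{12}$. Reading off the leading map and applying Theorems 10 and 13 gives the following classification.

| Parameters | $\psi(a_1,a_2,b_1,b_2)$ | $\det D\psi$ | Conclusion |
|---|---|---|---|
| $\tau=1,\ \beta=0$ | $(a_1,\,a_2,\,b_1+a_1a_2,\,b_2+a_1a_2)$ | $1$ | internally QI |
| $\tau=1,\ \beta\ne0$ | $(a_1,\,a_2,\,b_1+c_1a_2,\,b_2+c_2a_1)$ | $(1+\beta a_1)(1+\beta a_2)$ | nonconvex, with affine closure |
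| $\tau\ge2,\ \beta\ne0$ | $(a_1,\,a_2,\,c_1a_2,\,c_2a_1)$ | $\beta^2a_1a_2$ | nonconvex, with affine closure |
| $\tau\ge2,\ \beta=0$ | $(a_1,\,a_2,\,a_1a_2,\,b_1-b_2)$ | $0$ | closure is nonconvex |

The reduction test fails in all four cases. The conclusions are unchanged if $z=u$ is replaced by $z=P_{11}w+P_{12}u$, with proper blocks and $P_{12}$ of full column rank. In the first three cases, Corollary 11 gives the optimal cost as the value of a convex program.

In the third case, $W$ is strictly larger than $BSC$. The stations signal through the plant and learn each other's disturbances sooner than their own sensors would allow. The problem nevertheless has a convex reformulation with the same optimal value.

**A Plant That Is Not Regular.** Let $y_1=w$, $y_2=\lambda u_1$ and $K=kI$ with $k\in\mathcal R_p$.

With $z=u_1+u_2$, we have $\phi(k)=k+\lambda k^2$, and every tangent module equals $\mathcal R_p$. Yet the midpoint $\lambda$ of $\phi(1)$ and $\phi(-1)$ is not achievable, because $1+4\lambda^2$ is not a square in $\mathcal R$. So condition iii of Theorem 13 does not imply convexity without regularity.

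With $z=u_2$, we have $\phi(k)=\lambda k^2$ and $\psi(\xi)=\xi^2$. By Theorem 8, the closure of the closed-loop set is $\{\lambda a\mid a\in\mathcal R_p,\ \bar a\ge0\}$. This set is convex but not affine, which Theorem 10 rules out for regular plants.

## 6 Conclusion

For regular causal pairs, internal quadratic invariance holds exactly when the tangent module is the same at every controller. It holds up to closure exactly when the tangent module equals $W$ at one controller. These results replace the sufficient condition of [7] by necessary and sufficient ones on this class. No algorithm decides the exact property once regularity or causality is dropped, although convexity of the closure remains decidable for all causal pairs.

We have not imposed internal stability, and our decision procedure for the exact property relies on real quantifier elimination. We leave open the corresponding characterization for stabilizing controllers.
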